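# Identifying Mechanisms from Causal Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Statements of causal relevance name variables but never their values, and they have been used to learn the graph of a causal model. We ask what they can reveal about its equations. A formula certifies a system of equations if it is satisfiable and each of its models contains an exact copy of the system. We determine which systems have certificates. Over recursive models, they are the finite recursive systems. Over models with unique solutions, they are the countable systems whose finitely generated parts are computable. As applications, we show that Bonet's order on classes of models coincides with inclusion under two closure conditions, and that relevance can certify feedback that no splitting of variables into components removes.

## 1 Introduction

Suppose that all we know about a system is a list of answers to the question "Can $X$ make a difference to $Y$ while $Z$ is held fixed?" How much do we know about its mechanisms? Galles and Pearl [5] gave axioms for such statements. Bonet [2] used them to identify the causal graph and to separate three classes of models, and Vilasini and Colbeck [15] showed that related statements can certify a causal loop. These conclusions concern graphs. Equations are normally described in the language of counterfactuals [6], which has names for values.

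We show that the names can be dispensed with. Every finite system of equations with unique solutions can be equipped with binary auxiliary variables so that any model with the same relevances contains a copy of the system. Nothing is assumed about the domains or equations of that model beyond unique solvability. If the auxiliary variables may have infinite domains and take part in feedback, infinite systems can be certified too, and we characterize those that can.

There are precedents in other settings. Conditional independence statements can force an abelian group structure (see Li [7]), and Mayers and Yao [9] test a quantum device with instruments that are themselves untrusted. Our characterization is modeled on the theorem of Neumann [10] and Macintyre [8] that a finitely generated group embeds in every non-trivial algebraically closed group if and only if its word problem is solvable. The necessity proof follows Macintyre's idea. Most of the work lies in sufficiency, since the language has no terms and no equality.

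Section 2 fixes the models, the language and the notion of certificate. Section 3 develops two general lemmas and then characterizes the certifiable systems, first without feedback and then with it. Section 4 applies the results to the comparison of classes of models. A summary and some open questions close the paper.

## 2 Model Theory

We take the definitions of models and formulas from [2], but none of its axioms or theorems. A *signature* $\mathcal X$ is a finite set of at least two variables. It will vary, so a class of models has members over many signatures. Juxtaposition denotes union, and $A^c$ is the complement of $A$ in the signature.

### 2.1 Causal Models

A *model* $T$ over $\mathcal X$ has a non-empty exogenous domain $\mathcal U$. For each $X\in\mathcal X$ it has a non-empty domain $\mathcal D_X$ and an equation $X=F_X(\,\cdot\,;u)$ whose arguments are the other variables and $u\in\mathcal U$. Domains may have any cardinality. An intervention $do(X=x)$ on a set $X$ replaces the equations for $X$ by constants and yields a *submodel*.

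We require every submodel to have exactly one solution for each $u$. The value of $Y$ in this solution is the *potential response* $[x]Y(u)$. The class of all models is $\mathcal T_{\rm uniq}$.

The graph $G(T,u)$ has an edge $X\to Y$ when $X$ is a non-trivial argument of $F_Y(\,\cdot\,;u)$. The model is *recursive* if each of these graphs is acyclic, and *strong recursive* if their union is. These classes are $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm srec}$.

A model is *deterministic* if $\mathcal U$ is a singleton, so that it is just a system of equations. Fixing $u$ in $T$ gives a deterministic model $T(u)$. If we also substitute values $z$ for some of the variables, we get a deterministic model $T(u,z)$ over the remaining ones.

A *state* is a valuation of all the variables. For a deterministic model $M$ and a non-empty set $A$ of variables, $H_A(M)$ is the set of states that satisfy the equations for $A$. Thus $H_X(M)$ is the graph of the function $F_X$.

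### 2.2 Language

Formulas are boolean combinations of atoms $(X\nrightarrow Y|Z)$, where $X,Y,Z$ are disjoint sets of variables and $X,Y$ are non-empty. The atom holds in $T$ if
$$[x,z,w]Y(u)=[x',z,w]Y(u)$$
for all sets $W$ disjoint from $XYZ$ and all $x,x',z,w,u$.

We write $T\cong T'$ when two models over the same signature satisfy the same formulas. A signature has finitely many atoms, so each $\cong$-class is defined by one formula. For classes, $\mathcal T\le\mathcal T'$ means that each member of $\mathcal T$ is equivalent to a member of $\mathcal T'$. This is the same as saying that every formula valid in $\mathcal T'$ is valid in $\mathcal T$.

Our constructions use one kind of atom. For a variable $V\notin A$, let $\langle V,A\rangle$ abbreviate $(V\nrightarrow A\,|\,(VA)^c)$. A set of states *ignores* $V$ if membership in it is unaffected by changing the value of $V$.

**Lemma 1** *$T\models\langle V,A\rangle$ if and only if $H_A(T(u))$ ignores $V$ for every $u$.*

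*Proof:* The set $W$ must be empty. By uniqueness, a state $v$ is in $H_A(T(u))$ exactly when $v_A=[v_{A^c}]A(u)$. The atom says that the right side does not depend on $v_V$. ∎

In particular, equivalent models have the same non-trivial arguments for each equation.

### 2.3 Tables

A *table* $B$ over $\mathcal X$ consists of a set $B_X$ of values and a set $H_X(B)\subseteq\prod_{W\in\mathcal X}B_W$ of *entries* for each $X\in\mathcal X$. We put $H_A(B)=\bigcap_{X\in A}H_X(B)$. Every deterministic model is a table. For a family $C=(C_X)$ of subsets $C_X\subseteq B_X$, the restriction $B|C$ keeps the values in $C$ and the entries formed from them.

An *embedding* of $B$ into $B'$ is a family of injections $e_X:B_X\to B'_X$ that maps each $H_X(B)$ into $H_X(B')$. For deterministic models, this says that $F'_X(e(v))=e_X(F_X(v))$.

The family $C$ is *closed* in $B$ if, for every non-empty $A$, each state of $H_A(B)$ whose values outside $A$ are in $C$ has all its values in $C$. In a deterministic model $M$, this means that $C$ is closed under the potential responses. The restriction $M|C$ is then a deterministic model, called a *part* of $M$. It is *finitely generated* if $C$ is the least closed family containing some finite set of values.

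**Definition 1** *A deterministic model is computable if each domain is $\mathbb N$ or a finite initial segment of it, and each $F_X$ is computable. It is locally computable if its domains are countable and each finitely generated part is isomorphic to a computable model.*

The potential responses of a computable model are computable, by searching for the unique solution.

### 2.4 Containment

**Definition 2** *A model $T$ over $\mathcal X'\supseteq\mathcal X$ contains a table $B$ over $\mathcal X$ if $B$ embeds into $T(u,z)$ for some $u$ and some valuation $z$ of $\mathcal X'\setminus\mathcal X$. A certificate for $B$ in a class $\mathcal T$ is a formula, over some $\mathcal X'\supseteq\mathcal X$, that has a model in $\mathcal T$ and all of whose models in $\mathcal T$ contain $B$.*

We cannot demand the copy at every $u$, because adding an exogenous value at which all equations are constant changes no atom. We cannot demand a surjective embedding, because duplicating a value changes no atom either. Extra variables are also needed in general: over two variables, the atoms describe only the graph.

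## 3 Certificates

The first obstacle is that an atom quantifies over all values of the variables held fixed, so it cannot say "when this switch is on". We get around this by pairing each switch with a lamp.

Let $K$ be a finite set, and let $(M_I)_{I\subseteq K}$ be deterministic models with a common signature $\mathcal V$ and common domains. Choose a value called $0$ in each domain. For each $k\in K$ add two binary variables, a *switch* $S_k$ and a *lamp* $L_k$. The deterministic model $\hat M$ has the equations
$$S_k=1,\qquad L_k=S_k,\qquad
V=\begin{cases}F^I_V&\text{if all lamps are }0,\\ 0&\text{otherwise,}\end{cases}$$
for $k\in K$ and $V\in\mathcal V$. Here $I=\{k:S_k=1\}$, and $F_V^I$ is the equation for $V$ in $M_I$.

Under any intervention the switches and lamps are determined first. What remains is a submodel of some $M_I$ or a system of constants, so $\hat M\in\mathcal T_{\rm uniq}$. The switches resemble Pearl's intervention nodes [11]. The lamps let us express statements that are context-specific, in the sense of [3], by ordinary atoms.

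**Example 1:** Take one switch $S$ with lamp $L$, and binary variables with $P=0$ and $X=0$. Let $Q=P$ when the switch is off and $Q=X$ when it is on. The atom $\langle P,QS\rangle$ holds, because a switch that is left alone is on. The atom $\langle X,QL\rangle$ also holds. Indeed, if the lamp is left alone, then either the switch is off, or the lamp is lit and $Q=0$. Each position of the switch can thus be addressed separately. ∎

**Lemma 2 (Switches)** *Suppose that $P$ is a non-trivial argument of the equation for $Q$ in $M_\emptyset$, and let $T\cong\hat M$. There are $u$ and valuations $z_I$ of the switches and lamps such that the models $M'_I=T(u,z_I)$ have the following properties, for all $I\subseteq K$ and non-empty $A\subseteq\mathcal V$.*

*(i) If $V\in\mathcal V\setminus A$ and $H_A(M_I)$ ignores $V$, then $H_A(M'_I)$ ignores $V$.*

*(ii) If $k\notin I$ and $H_A(M_I)=H_A(M_{I\cup\{k\}})$, then $H_A(M'_I)=H_A(M'_{I\cup\{k\}})$.*

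*(iii) $P$ is a non-trivial argument of the equation for $Q$ in $M'_\emptyset$.*

*Proof:* In $T$, as in $\hat M$, the equation for $S_k$ has no non-trivial endogenous argument, and the equation for $L_k$ has only $S_k$.

Let $L$ be the set of all lamps. The atom $\langle P,QL\rangle$ fails in $\hat M$, as we see by setting all switches to $0$. So it fails in $T$. By Lemma 1 there are $u$ and a state $w\in H_{QL}(T(u))$ that leaves this set when the value of $P$ is suitably changed.

Let $z_I$ agree with $w$ on all lamps and on the switches $S_k$ with $k\notin I$. For $k\in I$, let it give $S_k$ the constant value of its equation in $T(u)$. Changing $P$ in $w$ cannot violate a lamp equation, so it violates the equation for $Q$. This proves *(iii)*.

Put $D_I=\{S_k:k\in I\}\cup\{L_k:k\notin I\}$. We use two facts.

(a) In $T(u)$, every state extending $z_I$ satisfies the equations for $D_I$.

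(b) In $\hat M$, a state satisfying the equations for $D_I$ either has a lamp equal to $1$, or has $S_k=1$ exactly for $k\in I$.

*(i).* By (b), on states satisfying the equations for $D_I$, the equations for $A$ in $\hat M$ are either constants or those of $M_I$. Which case occurs does not depend on $V$. Hence $\langle V,AD_I\rangle$ holds in $\hat M$, and so in $T$. By (a), $v\in H_A(M'_I)$ if and only if $(v,z_I)\in H_{AD_I}(T(u))$, and the latter set ignores $V$.

*(ii).* Let $D=D_I\setminus\{L_k\}$. Its equations involve neither $S_k$ nor $L_k$. On states of $\hat M$ that satisfy them, either a lamp is $1$, or $S_k$ selects between $M_I$ and $M_{I\cup\{k\}}$. In both cases $S_k$ has no bearing on whether the equations for $A$ hold. Hence $\langle S_k,AD\rangle$ holds in $\hat M$, and so in $T$. The valuations $z_I$ and $z_{I\cup\{k\}}$ differ at most at $S_k$, and by (a) both satisfy the equations for $D$. Now apply Lemma 1. ∎

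Next we use the switches to run programs. Fix a finite set of variables with given domains, called *registers*. An *instruction* $\iota$ has the form
$$V:=f_\iota(W_1,\dots,W_r),$$
where $V,W_1,\dots,W_r$ are distinct registers and $f_\iota$ is any function between their domains. Its *target* is $V$, and it is *constant* if $r=0$. A *program* is a sequence of instructions with distinct targets in which no instruction reads the target of a later one.

**Definition 3 (Law)** *Let $\iota,\kappa$ be instructions with the same target, and let $\pi\iota$ and $\pi\kappa$ be programs. The triple $(\pi;\iota,\kappa)$ is a law if $\iota$ and $\kappa$ produce the same value after $\pi$ is run from any initial state.*

Equivalently, $f_\iota$ and $f_\kappa$ agree on the states that satisfy the instructions of $\pi$ read as equations.

Let $\mathcal I$ be a finite ordered set of instructions. For $I\subseteq\mathcal I$, let $E_I$ be the system in which each register obeys the first instruction of $I$ that targets it, and equals $0$ if there is none. Call $I$ *safe* if $E_J\in\mathcal T_{\rm uniq}$ for all $J\subseteq I$.

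An *interpretation* of $\mathcal I$ in other domains assigns to each $\iota$ a function $f'_\iota$ with the same target and arguments. Two instructions that use the same function may receive unrelated interpretations.

**Lemma 3 (Laws)** *There is a deterministic model $\hat M$, whose variables include the registers, with the following property. For every $T\cong\hat M$ there are $u$ and an interpretation of $\mathcal I$ in the domains of $T$ such that:*

*(i) if $I$ is safe and its members have distinct targets, then for some valuation $z$ of the variables other than the registers, the target of each $\iota\in I$ has the equation $f'_\iota$ in $T(u,z)$;*

*(ii) every law formed from $\mathcal I$ remains a law under the interpretation;*

*(iii) constant instructions that give different values to the same register are interpreted as different values.*

*Proof:* Add binary variables $P,Q$ to the registers. Let $K$ consist of $\mathcal I$ and one further element, an *alarm*, for each constant instruction. For $I\subseteq K$ define $M_I$ as follows.

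- The registers obey $E_{I\cap\mathcal I}$ if $I\cap\mathcal I$ is safe, and $E_\emptyset$ otherwise.
- $P=0$.
- $Q=0$ if $I$ contains the alarm of an instruction $V:=c$ and $V$ has the value $c$. Otherwise $Q=P$.

Each $M_I$ is in $\mathcal T_{\rm uniq}$, and $Q=P$ in $M_\emptyset$. Form $\hat M$ and apply Lemma 2. For a single variable $A$, Lemma 2*(ii)* says that if adding an element to $I$ preserves an equation of $M_I$, then it preserves that equation of $M'_I$.

Singletons are safe. Define $f'_\iota$ as the equation for the target of $\iota$ in $M'_{\{\iota\}}$. By Lemma 2*(i)* it depends only on the arguments of $\iota$.

*(i).* Delete the members of $I$ other than $\iota$, one at a time. The set remains safe, and the equation for the target of $\iota$ never changes. So this equation is $f'_\iota$ in $M'_I$. Extend $z_I$ by any values of $P$ and $Q$.

*(ii).* Let $(\pi;\iota,\kappa)$ be a law with $\iota\ne\kappa$, and let $A$ be the set of targets of $\pi\iota$. The set $\pi\cup\{\iota,\kappa\}$ is safe, since all its subsets give acyclic systems. The models indexed by $\pi\cup\{\iota\}$, $\pi\cup\{\iota,\kappa\}$ and $\pi\cup\{\kappa\}$ have the same $H_A$. Two applications of Lemma 2*(ii)* give
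$$H_A(M'_{\pi\cup\{\iota\}})=H_A(M'_{\pi\cup\{\kappa\}}).$$
Run the interpreted program $\pi\iota$ from any state. By the proof of *(i)*, the result lies in the left side. It therefore satisfies the interpreted $\kappa$ as well.

*(iii).* Let $\gamma$ be $V:=c$ and $\delta$ be $V:=d$, with $c\ne d$, and let $a$ be the alarm of $\gamma$. Let $q_0$ and $q_1$ be the equations for $Q$ in $M'_\emptyset$ and $M'_{\{a\}}$. Adding $\gamma$ or $\delta$ to the index changes neither equation. By Lemma 2*(i)* and *(iii)*, $q_0$ is a non-constant function of $P$ alone.

Since $H_{VQ}(M_{\{\delta\}})=H_{VQ}(M_{\{\delta,a\}})$, we have $q_1=q_0$ on states where $V=f'_\delta$. Since $H_{VQ}(M_{\{\gamma,a\}})$ ignores $P$, the function $q_1$ is independent of $P$ on states where $V=f'_\gamma$. Hence $f'_\gamma\ne f'_\delta$. ∎

### 3.1 Certificates in $\mathcal T_{\rm srec}$ and $\mathcal T_{\rm rec}$

Any finite piece of any model can be certified without creating new cycles.

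**Theorem 4** *Let $M$ be a deterministic model with $n$ variables, and let $C$ be a family of $m<\infty$ of its values. There is a deterministic model $M^C$ with $2n+4m+2$ new variables such that:*

*(i) the old variables keep their domains, and the new ones are binary and lie on no cycle;*

*(ii) every valuation of the new variables leaves a submodel of $M$, and some valuation leaves $M$ itself;*

*(iii) every $T\cong M^C$ contains $M|C$.*

*Proof:* The registers are the variables of $M$. The instructions are $X:=F_X$, which reads all the other registers, and $X:=c$ for $c\in C_X$. Each $E_I$ is a submodel of $M$, so all sets are safe. Let $M^C$ be the model of Lemma 3. It has $|K|=n+2m$, and *(i)* and *(ii)* hold by construction.

Given $T\cong M^C$, let $e_X(c)$ be the interpretation of $X:=c$. The map $e_X$ is injective by Lemma 3*(iii)*. For an entry $v\in H_X(M|C)$, let $\pi$ list the instructions $W:=v_W$ for $W\ne X$. Then
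$$(\pi;\ X:=F_X,\ X:=v_X)$$
is a law, so $e(v)$ satisfies the interpretation of $X:=F_X$. By Lemma 3*(i)*, these $n$ interpretations are the equations of a single model $T(u,z)$. Thus $e$ embeds $M|C$ into $T(u,z)$. ∎

Suppose $M$ is finite and $C$ contains all its values. If the old variables are known to have no more values in $T$ than in $M$, then $e$ is bijective. The relevances then identify the equations of $T(u,z)$ up to the names of the values.

**Theorem 5** *Let $\mathcal T$ be $\mathcal T_{\rm srec}$ or $\mathcal T_{\rm rec}$. A deterministic model has a certificate in $\mathcal T$ if and only if it is recursive and its domains are finite.*

*Proof:* If $M$ is finite and recursive, take all its values for $C$. By Theorem 4, $M^C$ is strong recursive, and the formula defining its $\cong$-class is a certificate.

For the converse, it suffices to show that each $T\in\mathcal T$ is equivalent to a member of $\mathcal T$ with finite domains, since such a model contains only finite recursive deterministic models. For each atom false in $T$, choose an exogenous value and two interventions that witness the failure. Let $\mathcal U^*$ be a finite non-empty subset of $\mathcal U$ containing the chosen exogenous values.

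For each $u\in\mathcal U^*$, start with finite non-empty sets containing the values in the chosen interventions. Close them under the functions $F_X(\,\cdot\,;u)$, in a topological order of $G(T,u)$. This gives finite sets $\mathcal D^u_X$. Put $\mathcal D^*_X=\bigcup_u\mathcal D^u_X$, choose maps $r^u_X:\mathcal D^*_X\to\mathcal D^u_X$ that fix $\mathcal D^u_X$ pointwise, and define
$$F^*_X(v;u)=F_X(r^u(v);u).$$
No edge is added, so the resulting model $T^*$ is in $\mathcal T$. Under $do(x)$, a variable $Y$ that is not set takes in $T^*$ the value that $[r^u(x)]Y(u)$ has in $T$. True atoms therefore stay true, and the chosen witnesses survive. Hence $T^*\cong T$. ∎

### 3.2 Certificates in $\mathcal T_{\rm uniq}$

With feedback, registers can be reused, and finitely many laws can control infinitely many values.

**Definition 4 (Description)** *A description over $\mathcal X$ is a set of conditions on unknown maps $\nu_X:\mathbb N\to\mathcal D_X$, each of one of the forms*
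$$\nu_X(i)=\nu_X(j),\qquad \nu_X(i)\ne\nu_X(j),\qquad (\nu_W(i_W))_{W\in\mathcal X}\in H_X .$$
*A deterministic model realizes it if some choice of the maps satisfies all the conditions.*

We use the fact that every non-empty recursively enumerable (r.e.) subset of $\mathbb N^r$ has the form $\{(g_1(t),\dots,g_r(t)):t\in\mathbb N\}$ with $g_1,\dots,g_r$ primitive recursive [12]. Specifying a structure through auxiliary primitive recursive functions is a technique from the theory of data types [1].

**Theorem 6** *Let $\Delta$ be an r.e. description over $\mathcal X$ that is realized by some deterministic model. There is a model $\hat M$ such that, for every $T\cong\hat M$, some $T(u,z)$ realizes $\Delta$.*

*Proof:* Let $M$ realize $\Delta$ by the maps $\nu_X$. We may assume that $\Delta$ includes all conditions $\nu_X(i)=\nu_X(i)$. For each $X$ and each form of condition, the tuples of indices occurring in $\Delta$ form an r.e. set. Choose primitive recursive enumerations of those sets that are non-empty.

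Let $\Phi$ be a finite list of functions containing these enumerations, the constants $0$ and $1$, the identity, and the successor $s$. Choose it so that each member is $0$, $s$ or a projection, or comes from earlier members by composition or primitive recursion.

The registers are the variables of $M$ and $2a+|\mathcal X|+4$ *counters* with domain $\mathbb N$, where $a$ is the largest arity in $\Phi$. Single out distinct counters $N$, $R$, and $N_X$ for $X\in\mathcal X$. The instructions are all $V:=f(W_1,\dots,W_r)$ with $f\in\Phi$ and distinct counters $V,W_1,\dots,W_r$, together with
$$\begin{aligned}
\rho_X&:\ X:=F_X, &\qquad \lambda_X&:\ X:=\nu_X(N_X),\\
\mu_X&:\ X:=\nu_X(N), &\qquad \tau_X&:\ R:=\mathbf 1\{X=\nu_X(N)\}
\end{aligned}$$
for $X\in\mathcal X$. Take $\hat M$ from Lemma 3, let $T\cong\hat M$, and consider the resulting interpretation. Within each law below, different letters denote different registers.

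*Step 1: numerals.* For each counter $V$ we define values $e_V(i)$ in its domain in $T$. Let $e_V(0)$ be the interpretation of $V:=0$. Let $e_V(i+1)$ be the result of applying the interpretation of $V:=s(W)$ to $e_W(i)$.

We check by induction on $i$ that this does not depend on $W$. Use the law
$$(\pi;\ V:=s(W),\ V:=s(W')).$$
For $i=0$, let $\pi$ be $W:=0,\ W':=0$. For $i>0$, let $\pi$ be $W:=s(Z),\ W':=s(Z)$, and run it with $Z=e_Z(i-1)$.

*Step 2: arithmetic.* Call $f\in\Phi$ *correct* if the interpretation of every instruction $V:=f(W_1,\dots,W_r)$ sends $(e_{W_1}(i_1),\dots,e_{W_r}(i_r))$ to $e_V(f(i_1,\dots,i_r))$ for all $i_1,\dots,i_r$. We show by induction along $\Phi$ that all its members are correct. Step 1 covers $0$ and $s$. Write $\vec W$ for a list of counters.

If $f$ is the $j$th projection, the cases $i_j=0$ and $i_j>0$ follow from the laws
$$(W_j:=0;\ V:=f(\vec W),\ V:=0),$$
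$$(W_j:=s(Z);\ V:=f(\vec W),\ V:=s(Z)).$$
If $f=g(h_1,\dots,h_l)$, use the law
$$(Z_1:=h_1(\vec W),\dots,Z_l:=h_l(\vec W);\ V:=f(\vec W),\ V:=g(Z_1,\dots,Z_l)).$$
If $f(0,\vec x)=g(\vec x)$ and $f(i+1,\vec x)=h(i,f(i,\vec x),\vec x)$, use induction on $i$, simultaneously for all instructions that apply $f$. The base and the step follow from the laws
$$(W_0:=0;\ V:=f(W_0,\vec W),\ V:=g(\vec W)),$$
$$(W_0:=s(Z),\ Z':=f(Z,\vec W);\ V:=f(W_0,\vec W),\ V:=h(Z,Z',\vec W)),$$
the second being run with $Z=e_Z(i)$.

*Step 3: the description.* The set $\{\rho_X:X\in\mathcal X\}$ is safe, because its subsets give submodels of $M$ together with constant counters. By Lemma 3*(i)*, the functions $f'_{\rho_X}$ are the equations of some model $M'=T(u,z)$ over $\mathcal X$. We show that the maps
$$\nu'_X(i)=f'_{\lambda_X}(e_{N_X}(i))$$
realize $\Delta$ in $M'$. Each law that reads the counter $Z$ is run with $Z=e_Z(t)$, for all $t\in\mathbb N$.

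Let $(g,h)$ enumerate the equalities for $X$. The law
$$(N_X:=g(Z),\ N:=h(Z);\ \lambda_X,\ \mu_X)$$
gives $\nu'_X(i)=f'_{\mu_X}(e_N(j))$ for each listed pair $(i,j)$. The pair $(j,j)$ is also listed, so $\nu'_X(i)=\nu'_X(j)$.

Now let $(g,h)$ enumerate the inequalities for $X$, and use the laws
$$(N_X:=N,\ \lambda_X;\ \tau_X,\ R:=1),$$
$$(N_X:=g(Z),\ N:=h(Z),\ \lambda_X;\ \tau_X,\ R:=0).$$
For a listed pair $(i,j)$, they show that $f'_{\tau_X}(\nu'_X(j),e_N(j))$ and $f'_{\tau_X}(\nu'_X(i),e_N(j))$ are the interpretations of $R:=1$ and $R:=0$ respectively. These differ by Lemma 3*(iii)*, so $\nu'_X(i)\ne\nu'_X(j)$.

Finally, let $(g_W)_{W\in\mathcal X}$ enumerate the conditions on $H_X$. Let $\pi$ consist of $N_W:=g_W(Z)$ for all $W\in\mathcal X$, followed by $\lambda_W$ for $W\ne X$. The law $(\pi;\rho_X,\lambda_X)$ gives $(\nu'_W(i_W))_W\in H_X(M')$ for each listed tuple. ∎

**Characterization**

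Theorem 6 already certifies every computable model: list its entries and the inequalities between its values. A locally computable model is harder, because there need not be an effective way to pass from one finitely generated part to the next. We shall try all machines at once, in such a way that the wrong ones do no harm.

A *clash* in a table is a pair of distinct states that both lie in $H_A$, where $A$ is the set of variables on which they differ. A deterministic model has no clash, since a clash gives two solutions of one submodel. For binary variables this is the condition of Szabó and Welzl for unique sink orientations [14].

**Lemma 7** *(i) Every finite table without clashes embeds into a deterministic model.*

*(ii) Let $B,B'$ be tables without clashes, and let $C$ be the family of their common values. If $C$ is closed in $B$ and $H_X(B|C)\subseteq H_X(B')$ for all $X$, then $B\cup B'$ has no clash.*

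*Proof: (i).* Suppose $A$ is non-empty and some valuation $x$ of $A^c$ extends to no state of $H_A$. Extend $x$ to a state $v$ by a fresh value for each variable in $A$, and add $v$ to $H_X$ for $X\in A$.

A state that clashes with $v$ must be an old one, so it differs from $v$ on all of $A$. It can differ nowhere else, because $v\notin H_X$ for $X\notin A$. It would therefore be an extension of $x$ in $H_A$, and there was none. So no clash is created.

Repeat this step so that every pair $(A,x)$ is eventually treated. In the union, each such pair has exactly one solution. Taking $A=\mathcal X$ shows that the domains are non-empty, and taking $A=\{X\}$ shows that $H_X$ is the graph of a function.

*(ii).* Call a state *old* if all its values belong to $B'$, and *new* otherwise. An old state in $H_A(B\cup B')$ is in $H_A(B')$, and a new one is in $H_A(B)$. A clash on $A$ must therefore involve a new state $v$ and an old state. They agree outside $A$, so the values of $v$ outside $A$ are in $C$. Since $C$ is closed in $B$, the state $v$ is old, a contradiction. ∎

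We regard models over a given signature as many-sorted first-order structures, with a sort for each domain and a symbol for each $F_X$. Unique solvability of all submodels is then one sentence, the potential responses are definable, and each atom is a sentence.

**Lemma 8** *Let $M$ be locally computable. There is an r.e. description $\Delta$ that is realized by some deterministic model, and such that $M$ embeds into every deterministic model realizing $\Delta$.*

*Proof:* Write $M$ as the union of an increasing sequence of finitely generated parts. Replace them by computable copies $M_0,M_1,\dots$, so that the inclusions become embeddings $\epsilon_k:M_{k-1}\to M_k$. Each $\epsilon_k$ is computable: search for an expression of the argument in terms of generators and potential responses, and evaluate it in $M_k$. We do not assume that the sequence is computable. The enumeration of $\Delta$ will use only $M_0$.

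*Construction.* A *node* is a finite sequence of indices of Turing machines. At each time, each node holds a finite table whose values are natural numbers. At time $t$ the empty sequence holds the restriction of $M_0$ to the values below $t$. The other nodes start with the empty table.

An *offer* is a pair $(B,j)$. Here $B$ is a finite table without clashes, with values in $\mathbb N$, and $j$ is a family of partial injections $j_X$ from $B_X$ to $\mathbb N$ whose domains form a closed family in $B$. The node $\alpha i$ examines the outputs of machine $i$ in order. It waits on each output until the following decidable conditions hold.

1. The output is an offer $(B,j)$.
2. Its values, entries and maps include those of the last offer accepted at $\alpha i$, if there is one.
3. The family $j$ embeds $B|\mathrm{dom}\,j$ into the table now held by $\alpha$.

It then accepts the offer and holds $B$. A node may wait forever. We run all nodes in an interleaved fashion, with finitely many steps at each time.

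Code the pairs $(\alpha,b)$ as natural numbers, and let $\nu_X(\alpha,b)$ name the value $b$ of $X$ at node $\alpha$. Whenever a node holds a table, put into $\Delta$ its entries and the inequalities between distinct values of each variable. When $\alpha i$ accepts $(B,j)$, also put in
$$\nu_X(\alpha i,b)=\nu_X(\alpha,j_X(b))\qquad\text{for }b\in\mathrm{dom}\,j_X .$$
The set $\Delta$ is r.e.

*Realizability.* At any time, finitely many nodes hold non-empty tables. Glue these tables together, parents before children. At each step identify $b\in\mathrm{dom}\,j$ with the copy of $j(b)$, and take fresh copies of the other values. By condition 3 and Lemma 7*(ii)*, no step creates a clash.

Each table embeds into the result, which embeds into a deterministic model by Lemma 7*(i)*. Since tables and maps only grow, this model realizes all conditions enumerated so far. By the compactness theorem, some deterministic model realizes $\Delta$.

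*Embedding $M$.* For $k\ge1$, let $i_k$ be a machine whose $t$th output is the following offer. The table $B$ is the restriction of $M_k$ to the values below $t$. The domain of $j$ is the least family closed in $B$ that contains those $\epsilon_k(b)$, with $b<t$, that are values of $B$. The image of $\epsilon_k$ is closed in $M_k$, so this family lies within it. Let $j=\epsilon_k^{-1}$ on this family; it can be computed by search.

These offers increase, and they exhaust $M_k$ and $\epsilon_k^{-1}$. Put $\alpha_k=i_1\cdots i_k$, with $\alpha_0$ empty. If the tables held by $\alpha_{k-1}$ exhaust $M_{k-1}$, then each offer at $\alpha_k$ eventually meets condition 3 and is accepted. By induction, the tables held by $\alpha_k$ exhaust $M_k$ for every $k$.

In any realization of $\Delta$, the maps $b\mapsto\nu_X(\alpha_k,b)$ therefore embed $M_k$. The equalities in $\Delta$ make them agree along the $\epsilon_k$, so together they embed $M$. ∎

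We can now prove our main result.

**Theorem 9** *A deterministic model has a certificate in $\mathcal T_{\rm uniq}$ if and only if it is locally computable.*

*Proof:* If $M$ is locally computable, apply Theorem 6 to the description from Lemma 8. The formula defining the $\cong$-class of $\hat M$ is a certificate.

Conversely, let $\varphi$ be a certificate for $M$. Let $\sigma$ be the first-order sentence expressing $\varphi$ and unique solvability. By the Löwenheim–Skolem theorem $\sigma$ has a countable model, so the domains of $M$ are countable.

We use the omitting types theorem [4] in the following form. Let $\sigma$ be a consistent sentence in a countable language, and let $p(\vec y)$ be a set of formulas that is realized in every model of $\sigma$. Then there is a formula $\theta(\vec y)$, consistent with $\sigma$, such that $\sigma\wedge\theta$ implies every member of $p$.

Let a part of $M$ be generated by the finite tuple $\vec c$. Each of its values is denoted by a term $t(\vec c)$ built from the operations $x\mapsto[x]Y$. Translate such terms into the language of $\sigma$ by reading each operation as $x\mapsto[x,z]Y(u)$, where $z$ ranges over valuations of the extra variables. Let $p(\vec y,u,z)$ consist of the translations of all equalities and inequalities between terms that are true at $\vec c$.

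An embedding takes solutions to solutions, so by uniqueness it preserves potential responses. Hence every model of $\sigma$ realizes $p$, and we obtain a formula $\theta$ as above.

To decide whether $t(\vec c)=t'(\vec c)$, enumerate the consequences of $\sigma\wedge\theta$. Exactly one of the translated equality and its negation will appear, and it is the true one. For each variable, select the first term denoting each of its values, and number the selected terms consecutively. This gives a computable copy of the part. ∎

**Example 2:** Let $\Sigma\subseteq\mathbb N$. Let $X_1,X_2$ range over $\mathbb N$ and $X_3$ over $\{0,1\}$, with
$$X_1=X_2,\qquad X_2=\begin{cases}0&\text{if }X_1=0,\\X_1+1&\text{otherwise,}\end{cases}\qquad X_3=\mathbf 1\{X_1\in\Sigma\}.$$
This model is generated by the values $0$ and $1$ of its variables. In any computable copy we can decide $\Sigma$ by going around the loop and reading $X_3$. So the model has a certificate exactly when $\Sigma$ is decidable. For instance, one satisfiable formula forces every model of it to contain a primality test that is correct on all integers. No formula does the same for the halting set. ∎

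## 4 Applications

Bonet [2] introduced the order $\le$ to compare three classes, $\mathcal T_{\rm srec}<\mathcal T_{\rm rec}<\mathcal T_{\rm uniq}$. Theorem 4 determines this order on a wide range of classes.

Call a class *extensible* if, along with $T$, it contains all the models $T(u)^C$. Call it *local* if it consists of the models that contain no member of some given set of finite tables. The classes $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm uniq}$ have both properties. So does the class of models with at most $d$ values per variable, for each $d\ge2$. Both properties are preserved by intersections.

**Theorem 10** *If $\mathcal T$ is extensible and $\mathcal T'$ is local, then $\mathcal T\le\mathcal T'$ if and only if $\mathcal T\subseteq\mathcal T'$.*

*Proof:* Inclusion clearly implies $\le$. Suppose that $T\in\mathcal T\setminus\mathcal T'$. Some finite table $B$ forbidden in $\mathcal T'$ has an embedding $e$ into some $T(u,z)$. Let $C$ consist of the values in $z$ and in the image of $e$. Then $T(u)^C\in\mathcal T$. Every model equivalent to it contains $T(u)|C$, hence contains $B$, and so lies outside $\mathcal T'$. ∎

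Different classes with both properties thus have different sets of valid formulas. For example, for each $d\ge2$ some formula is valid for recursive models with at most $d$ values per variable, and fails when $d+1$ values are allowed.

For a prime $p$, let $B_p$ be the table of the equations $X_1=X_2$ and $X_2=X_1+1$ on the integers modulo $p$. Adding a value that both equations map to itself turns $B_p$ into a deterministic model $O_p$. The model $O_2$ is, up to renaming, Example 2.1 of [6].

**Theorem 11** *There are classes $\mathcal T_{\rm rec}\subseteq\mathcal T_\Pi\subseteq\mathcal T_{\rm uniq}$, indexed by the sets $\Pi$ of primes, such that $\mathcal T_\Pi\le\mathcal T_{\Pi'}$ if and only if $\Pi\subseteq\Pi'$.*

*Proof:* Let $\mathcal T_\Pi$ forbid $B_p$, on every pair of variables, for all primes $p\notin\Pi$. This class is local and contains $\mathcal T_{\rm rec}$.

It is also extensible. If $T(u)^C$ contains $B_p$, then the two variables lie on a cycle, so they are old. The values of the new variables leave a submodel of $T(u)$ in which neither of the two equations is constant. Hence $T$ contains $B_p$.

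A round trip of the loop in $O_p$ has orbits of sizes $1$ and $p$ only. So $O_p\in\mathcal T_\Pi$ exactly when $p\in\Pi$. Now apply Theorem 10. ∎

Our next application concerns tests for feedback. The model that separates $\mathcal T_{\rm rec}$ from $\mathcal T_{\rm uniq}$ in [2, Theorem 11] has a variable whose value is a pair. If the pair is split into two variables, the model becomes a chain. One may therefore suspect that any feedback detected by relevance is an effect of lumping variables together, in the spirit of the recursive reading of simultaneous equations [13].

Call $T$ *refinable* if, for each $u$, the values of each variable can be represented as tuples of components with the following property. The set of all components has a well-ordering in which each component of each $F_X(\,\cdot\,;u)$ is determined by earlier components of its arguments. Infinitely many components are allowed, so a variable may be an entire time series.

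**Theorem 12** *There is a model with 24 variables, each having at most three values, that is equivalent to no refinable model.*

*Proof:* Take $O_2^C$, where $C$ consists of the four values of $B_2$. If $T\cong O_2^C$, then $B_2$ embeds into some $T(u,z)$. In $T(u,z)$ the round trip $g=F_{X_2}\circ F_{X_1}$ exchanges two distinct values $a,b$ of $X_2$.

Suppose $T$ is refinable, and let $j$ be the first component at which $a$ and $b$ differ. Then $F_{X_1}(a)$ and $F_{X_1}(b)$ agree on all components earlier than $j$. So $g(a)=b$ and $g(b)=a$ agree at $j$, a contradiction. ∎

**Example 3:** Call a model *monotone* if, for each $u$, its domains can be linearly ordered so that every equation is non-decreasing or non-increasing in each argument, with the direction independent of the other arguments. Let $M$ be the binary model
$$X_1=0,\qquad X_2=0,\qquad X_3=X_1+X_2 \bmod 2,$$
and let $C$ contain all its values. No monotone model contains $M$, since $X_2$ reverses the effect of $X_1$. So the strong recursive binary model $M^C$ is equivalent to no monotone model. Relevance alone can thus refute monotonicity.

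The models built in the completeness proof of [2, Theorem 7] are monotone, so they do not represent every strong recursive theory. That construction and the soundness claim in [2, Theorem 4] therefore cannot both hold as stated. One defect can be seen directly: axiom A4 of [2] fails when $W$ is a set. The binary model
$$X=0,\qquad W_1=0,\qquad W_2=X\cdot W_1,\qquad Y=W_2$$
satisfies the premises $(X\nrightarrow YW_1W_2|\emptyset)$ and $(X\nrightarrow Y|W_1W_2)$. Holding $W_1=1$ refutes the conclusion $(X\nrightarrow Y|\emptyset)$. ∎

## 5 Summary

We have determined which systems of equations can be certified by statements of causal relevance. They are the finite recursive systems when the models are recursive, and the locally computable systems when only unique solvability is assumed. Both results rest on pairing each switch with a lamp, which lets a language without names for values address each setting of an untrusted apparatus. The finite construction also shows that the order $\le$ is inclusion on extensible local classes. It gives a continuum of different calculi between $\mathcal T_{\rm rec}$ and $\mathcal T_{\rm uniq}$, and a test for feedback that survives every well-ordered refinement of the variables.

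Our certificates use atoms whose second argument is a set of variables, and switches that act on the system under study. We do not know which systems can be certified if the second argument must be a single variable, or if the added variables may only observe. The least number of added variables in Theorem 4 is also open.
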